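\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algcompatible}
\usepackage{hyperref}
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\epsilon}

\title{A short proof of the componentwise residual bound for the Sherman--Morrison formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashemi and Nakatsukasa bounded, entry by entry, the residual left by the Sherman--Morrison (SM) formula when $(A+uv^T)x=b$ is solved in floating-point arithmetic. Their theorem assumes backward stable solves with $A$ and holds to first order in the unit roundoff. We give a short proof under the same assumptions, with slightly smaller constants. The proof regards each solve with $A$, together with the inner product that follows it, as a perturbed solve with $A+uv^T$ whose right-hand side is shifted along $u$. The two shifts cancel exactly. Their first-order bound for one step of iterative refinement then follows directly. So does their sufficient condition for backward stability, provided that perturbations are measured against $|A|+|u||v|^T$. A scalar example shows that measuring them against $|A+uv^T|$ requires an extra hypothesis.
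\end{abstract}

\begin{keywords}
Sherman--Morrison formula; rounding error analysis; iterative refinement.
\end{keywords}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ and $B:=A+uv^T$ be nonsingular. The Sherman--Morrison (SM) formula
\[
B^{-1}b=A^{-1}b-\frac{v^TA^{-1}b}{1+v^TA^{-1}u}\,A^{-1}u
\]
reduces $Bx=b$ to two linear systems with $A$. Algorithm~\ref{SM:alg} is its usual implementation, and Hager~\cite{Hager89} surveys its history and applications.

\begin{algorithm}[!h]
\caption{SM.}
\label{SM:alg}
\begin{algorithmic}[1]
\STATE $y=A\backslash b$ and $\alpha=v^Ty$.
\STATE $z=A\backslash u$ and $\sigma=v^Tz$.
\STATE $\beta=1+\sigma$, \ $\theta=\alpha/\beta$, \ $x=y-\theta z$.
\end{algorithmic}
\end{algorithm}

The algorithm is cheap, but it is not backward stable. Yip~\cite{Yip86} studied the conditioning of the capacitance matrix in the higher-rank version of the formula, and Ma, Boutsikas, Ghadiri and Drineas~\cite{Ma25} analyzed the use of that version for matrix inversion. Govaerts~\cite{Govaerts91} analyzed block elimination for bordered systems, of which SM is a special case. Govaerts and Pryce~\cite{GP90} combined block elimination with iterative refinement (IR).

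Hashemi and Nakatsukasa~\cite{HN25} worked with the system $Bx=b$ itself. Their main theorem~\cite[Thm.~4.4]{HN25} is a componentwise bound on the SM residual that covers every rounding error. By inserting it into a general theorem of Higham~\cite[Thm.~12.3]{Higham02}, they bounded the residual after one step of fixed-precision IR (Algorithm~\ref{SMIR:alg}); see~\cite[Thm.~4.6]{HN25}. In a later paper~\cite[\S2]{HN26} they gave a second full analysis of SM, this time normwise. Both analyses track the errors in two equations, $Ax+\theta u=b$ and $\theta=v^Tx$, and then combine the results.

\begin{algorithm}[!h]
\caption{SM-IR, one step.}
\label{SMIR:alg}
\begin{algorithmic}[1]
\STATE Obtain $x$, $z$ and $\beta$ from Algorithm~\ref{SM:alg}.
\STATE $r=(b-Ax)-(v^Tx)u$.
\STATE $y_r=A\backslash r$, \ $\alpha_r=v^Ty_r$, \ $\theta_r=\alpha_r/\beta$, \ $d=y_r-\theta_rz$.
\STATE $w=x+d$.
\end{algorithmic}
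\end{algorithm}

Here we prove the main theorem of~\cite{HN25} without ever comparing $\theta$ with $v^Tx$. Steps 1 and 2 of Algorithm~\ref{SM:alg} are the same operation, and each is a perturbed solve with $B$ for a right-hand side shifted along $u$. Step 3 cancels the shifts. This gives an exact expression for the residual from which the bound can be read off (Section~\ref{sec:SM}). The bound for SM-IR follows without appeal to Higham's theorem (Section~\ref{sec:IR}). The appendix compares the proof with the earlier ones and records what it borrows.

One consequence drawn in~\cite{HN25} needs a qualification. Theorem~4.7 there gives a condition under which SM-IR is backward stable relative to $|B|$. We prove this relative to $|A|+|u||v|^T$, and relative to $|B|$ under an additional hypothesis that limits cancellation in $A+uv^T$. Section~\ref{sec:example} shows that the statement relative to $|B|$ is false without such a hypothesis.

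\paragraph{Notation}
Hats mark computed quantities, $e$ is the vector of ones, and $M:=|A|+|u||v|^T\geq|B|$. Absolute values and inequalities are entrywise. The unit roundoff is $\eps_M$, and $\gamma_k:=k\eps_M/(1-k\eps_M)$, with $k\eps_M<1$ understood. The symbol $\mathcal{O}(\cdot)$ refers to $\eps_M\to0$ with the data fixed. Statements and numbering from~\cite{HN25} are those of its October 2025 arXiv version.

\section{Bounding the residual in SM}\label{sec:SM}
We use the standard model, in which each arithmetic operation multiplies its exact result by some $1+\delta$ with $|\delta|\leq\eps_M$. Two elementary facts are needed~\cite[\S3.1]{Higham02}. First, a product of at most $k$ factors $(1+\delta)^{\pm1}$ differs from $1$ by at most $\gamma_k$. Second, inner products satisfy
\begin{equation}\label{dot:eq}
fl(v^Tp)=(v+\delta v)^Tp,\qquad |\delta v|\leq\gamma_n|v|.
\end{equation}
We assume that SM does not break down, that is, $\hat\beta\neq0$. As in~\cite[\S4]{HN25}, each system $Ap=f$ is assumed to be solved with
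\begin{equation}\label{solve:eq}
(A+\Delta)\hat p=f,\qquad |\Delta|\leq\gamma_{c_0n^2}\,ee^T|A|,
\end{equation}
where $c_0$ is a small integer and $\Delta$ may depend on $f$. Put
\[
E:=\gamma_{c_0n^2}\,ee^T|A|+\gamma_n|u||v|^T,\qquad
\tilde\theta:=\frac{\hat\alpha}{1+\hat\sigma}.
\]
The quotient $\tilde\theta$ is exact, and it is defined because $\hat\beta=fl(1+\hat\sigma)\neq0$.

All of the error analysis is in the next proposition, which neglects no terms.

\begin{proposition}\label{exact:prop}
Under these assumptions, the computed SM solution satisfies
\begin{equation}\label{exact:eq}
|b-B\hat x|\leq G|\hat x|+|\tilde\theta|\,H|\hat z|,
\end{equation}
where $G:=\gamma_1|B|+(1+\gamma_1)E$ and $H:=\gamma_3|B|+(2+\gamma_3)E$.
\end{proposition}

\begin{proof}
In each of Steps 1 and 2, add $u$ times the inner product~\eqref{dot:eq} to the solve~\eqref{solve:eq}. This gives
\begin{equation}\label{shift:eq}
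(B+E_1)\hat y=b+\hat\alpha u,\qquad (B+E_2)\hat z=(1+\hat\sigma)u,
\end{equation}
where each $E_i$ has the form $\Delta+u\,\delta v^T$, so that $|E_i|\leq E$. Subtracting $\tilde\theta$ times the second equation from the first removes the multiples of $u$:
\begin{equation}\label{cancel:eq}
b=(B+E_1)\hat y-\tilde\theta(B+E_2)\hat z.
\end{equation}
Step 3 forms $\tilde\theta\hat z_i$ with three roundings (a sum, a quotient and a product) and subtracts it from $\hat y_i$ with one more. Hence $\hat y=D_1\hat x+\tilde\theta D_3\hat z$ for diagonal matrices with $|D_k-I|\leq\gamma_kI$. Inserting this in~\eqref{cancel:eq}, we get
\[
b-B\hat x=\big(B(D_1-I)+E_1D_1\big)\hat x+\tilde\theta\big(B(D_3-I)+E_1D_3-E_2\big)\hat z.
\]
Now take absolute values.
\end{proof}

The theorem of Hashemi and Nakatsukasa is the leading-order part of~\eqref{exact:eq}. Their proof ends with an $\mathcal{O}(\eps_M^2)$ term that their statement omits, so we give the result both with and without it.

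\begin{theorem}[{cf.~\cite[Thm.~4.4]{HN25}}]\label{main:thm}
Let $A$ and $B$ be nonsingular, and suppose that~\eqref{solve:eq} holds and $\hat\beta\neq0$. Define
\begin{align*}
g&:=(cn^2ee^T+I)|A|+(n+1)|u||v|^T,\\
h(b)&:=\frac{|\hat\alpha|}{|\hat\beta|}\Big((2cn^2ee^T+3I)|A|+(2n+3)|u||v|^T\Big)|A^{-1}u|.
\end{align*}
With $c=c_0$,
\begin{equation}\label{main:eq}
|b-A\hat x-(v^T\hat x)u|\leq\eps_M\big(g|\hat x|+h(b)\big)+\mathcal{O}(\eps_M^2).
\end{equation}
With $c=c_0+1$, the inequality holds without the $\mathcal{O}(\eps_M^2)$ term whenever $\eps_M$ is below a threshold that depends only on $A$, $u$, $v$ and $c_0$.
\end{theorem}

\begin{proof}
Up to $\mathcal{O}(\eps_M^2)$, we have
\[
E=\eps_M\big(c_0n^2ee^T|A|+n|u||v|^T\big),\qquad G\leq\eps_MM+E,\qquad H\leq3\eps_MM+2E.
\]
Also $|\tilde\theta|\leq(1+\eps_M)|\hat\alpha/\hat\beta|$ and $\hat z=(A+\Delta)^{-1}u=A^{-1}u+\mathcal{O}(\eps_M)$. For small $\eps_M$, substitution in~\eqref{exact:eq} therefore gives~\eqref{main:eq} with $c=c_0$ and with remainder
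\begin{equation}\label{rem:eq}
C\eps_M^2\big(e^T|\hat x|+|\hat\alpha/\hat\beta|\big)e,\qquad C=C(A,u,v,c_0).
\end{equation}
This is $\mathcal{O}(\eps_M^2)$, because $\hat y\to A^{-1}b$ and $\hat\beta\to\det B/\det A\neq0$ keep $\hat\alpha/\hat\beta$ and $\hat x$ bounded.

Raising $c$ by one adds $\eps_Mn^2ee^T|A|\big(|\hat x|+2|\hat\alpha/\hat\beta||A^{-1}u|\big)$ to the bound. Every entry of $e^T|A|$ is positive, so for $u\neq0$ this dominates~\eqref{rem:eq} once $\eps_M$ is small, independently of $b$. For $u=0$ we have $\hat z=0$, so only the first term of~\eqref{rem:eq} occurs, and the conclusion is the same.
\end{proof}

The matrix $g$ is that of~\cite{HN25}. The vector $h$ in~\cite{HN25} has $2(n+4)$ in place of $2n+3$, and an additional term $2|\hat\alpha/\hat\beta||u|$. It also allows an integer constant different from the one in $g$, which we do not need. Theorem~\ref{main:thm} thus implies~\cite[Thm.~4.4]{HN25}, and the results below remain true with that larger $h$.

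\section{SM with one step of iterative refinement}\label{sec:IR}
Since $\hat z$ and $\hat\beta$ do not depend on the right-hand side, the correction $\hat d$ in Algorithm~\ref{SMIR:alg} is the computed SM solution of $Bd=\hat r$. Section~\ref{sec:SM} therefore applies to it. Let $\tilde\theta_r$ and $h(\hat r)$ denote $\tilde\theta$ and $h(b)$ with $\hat\alpha_r$ in place of $\hat\alpha$, take $c=c_0$, and put
\[
t(p):=\frac{\gamma_{n+2}}{\eps_M}\big(|b|+M|p|\big).
\]
The three-term splitting in the next proof is the customary one for fixed-precision IR; see Skeel~\cite{Skeel80} and Higham~\cite{Higham91}.

\begin{theorem}[{cf.~\cite[Thm.~4.6]{HN25}}]\label{IR:thm}
Under the assumptions of Theorem~\ref{main:thm}, the output of Algorithm~\ref{SMIR:alg} satisfies
\begin{equation}\label{IRexact:eq}
|b-B\hat w|\leq\eps_Mt(\hat x)+G|\hat d|+|\tilde\theta_r|\,H|\hat z|+\gamma_1|B||\hat w|,
\end{equation}
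and consequently
\begin{equation}\label{IR:eq}
|b-B\hat w|\leq\eps_M\big(h(\hat r)+t(\hat w)+M|\hat w|\big)+\mathcal{O}(\eps_M^2).
\end{equation}
\end{theorem}

\begin{proof}
With $r:=b-B\hat x$,
\[
b-B\hat w=(r-\hat r)+(\hat r-B\hat d)+B(\hat x+\hat d-\hat w).
\]
In Step 2, each of the terms $b_i$, $a_{ij}\hat x_j$ and $u_iv_j\hat x_j$ meets at most $n+2$ roundings, so $|r-\hat r|\leq\eps_Mt(\hat x)$. Proposition~\ref{exact:prop} bounds $|\hat r-B\hat d|$, and Step 4 gives $|\hat x+\hat d-\hat w|\leq\gamma_1|\hat w|$. This proves~\eqref{IRexact:eq}.

By~\eqref{main:eq}, $r$ is $\mathcal{O}(\eps_M)$. As $A$ is nonsingular and $\hat\beta$ has a nonzero limit, the same is true in turn of $\hat r$, $\hat y_r$, $\hat\alpha_r$, $\hat d$ and $\hat w-\hat x$. Thus $G|\hat d|=\mathcal{O}(\eps_M^2)$ and $t(\hat x)=t(\hat w)+\mathcal{O}(\eps_M)$. Finally, $|\tilde\theta_r|H|\hat z|\leq\eps_Mh(\hat r)+\mathcal{O}(\eps_M^2)$ as in the proof of Theorem~\ref{main:thm}, and $|B|\leq M$.
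\end{proof}

The side condition on $t(\hat x)-t(\hat w)$ in~\cite[Thm.~4.6]{HN25} is not needed. As in~\cite{HN25}, the constant hidden in~\eqref{IR:eq} depends on the data and may be large for ill-conditioned problems. Inequality~\eqref{IRexact:eq} hides nothing and can be evaluated from the computed quantities.

To pass to backward errors, recall the Oettli--Prager theorem~\cite{Oettli64}, \cite[Thm.~7.3]{Higham02}. For a matrix $N\geq0$ and a scalar $\eta\geq0$, the inequality $|b-B\hat w|\leq\eta(N|\hat w|+|b|)$ holds if and only if $(B+\Delta B)\hat w=b+\Delta b$ for some $|\Delta B|\leq\eta N$ and $|\Delta b|\leq\eta|b|$. The two bounds below therefore express first-order componentwise backward stability, relative to $N=M$ and $N=|B|$ respectively.

\begin{corollary}[{cf.~\cite[Thm.~4.7]{HN25}}]\label{stab:cor}
In the setting of Theorem~\ref{IR:thm}, suppose that $h(\hat r)\leq K(|B||\hat w|+|b|)$ for a constant $K\geq0$. Then
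\[
|b-B\hat w|\leq(K+n+3)\,\eps_M\big(M|\hat w|+|b|\big)+\mathcal{O}(\eps_M^2).
\]
If in addition
\begin{equation}\label{nocancel:eq}
M|\hat w|+|b|\leq L\big(|B||\hat w|+|b|\big)
\end{equation}
for a constant $L$, then
\[
|b-B\hat w|\leq L(K+n+3)\,\eps_M\big(|B||\hat w|+|b|\big)+\mathcal{O}(\eps_M^2).
\]
\end{corollary}

\begin{proof}
Use $|B|\leq M$ and $\gamma_{n+2}=(n+2)\eps_M+\mathcal{O}(\eps_M^2)$ in~\eqref{IR:eq}.
\end{proof}

\section{A numerical example}\label{sec:example}
Condition~\eqref{nocancel:eq} is not among the hypotheses of~\cite[Thm.~4.7]{HN25}. It is used there implicitly, when $t(\hat w)$ is treated as a modest multiple of $|B||\hat w|+|b|$. The following example, which can be checked by hand, shows that it cannot simply be dropped.

\begin{example}\normalfont
Use IEEE double precision with every operation rounded to nearest separately, so that $\eps_M=2^{-53}$. Let $n=1$, $\tau=2^{-27}$, and
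\[
A=1,\qquad u=1+\tau,\qquad v=-(1+\tau),\qquad b=-2\tau,
\]
so that $B=-2\tau-\tau^2$. Up to sign, the only inexact operation in Algorithms~\ref{SM:alg} and~\ref{SMIR:alg} is $fl\big((1+\tau)^2\big)=1+2\tau$. We find
\begin{gather*}
\hat y=-2\tau,\qquad \hat z=1+\tau,\qquad \hat\alpha=2\tau(1+\tau),\qquad \hat\beta=-2\tau,\qquad \hat\theta=-(1+\tau),\\
\hat x=-2\tau+(1+2\tau)=1,\qquad \hat r=(-2\tau-1)+(1+2\tau)=0.
\end{gather*}
Hence $h(\hat r)=0$, with either definition of $h$, and $\hat d=0$, $\hat w=1$. Nevertheless,
\[
\frac{|b-B\hat w|}{|B||\hat w|+|b|}=\frac{\tau^2}{4\tau+\tau^2}>10^7\eps_M.
\]
The residual is $\tau^2=\eps_M/2$, so this is a first-order effect.
\end{example}

Further IR steps leave $\hat w$ unchanged, and both $A$ and $B$ have condition number $1$. So the conjecture in~\cite{HN25}, that SM-IR is eventually backward stable whenever these two condition numbers are safely below $\eps_M^{-1}$, also needs a restriction on cancellation. The possibility that such cancellation harms unrefined SM is noted in~\cite[after Cor.~2.3]{HN26}.

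\appendix
\section{Related error analyses}
The earlier analyses that cover all rounding errors treat separately the two rows of the bordered system
\[
\begin{bmatrix}A&u\\ v^T&-1\end{bmatrix}
\begin{bmatrix}x\\ \theta\end{bmatrix}=
\begin{bmatrix}b\\ 0\end{bmatrix}.
\]
Govaerts' result~\cite{Govaerts91}, in the form given in~\cite[App.~A]{HN25}, is a normwise statement about this system. In~\cite[\S4]{HN25}, the first row leaves the term $u(\hat\theta-v^T\hat x)$ in the residual. Lemma~4.1 there, the longest step of the proof, estimates it by following six separate error terms. Two more lemmas then replace $\hat y$ and $\hat z$, and the estimates are assembled. In~\cite[Thm.~2.1]{HN26}, a perturbed version of each row is derived, and the second is substituted into the first. That result is normwise, is expressed through $\hat y$, and allows the solver to perturb the right-hand side as well.

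The proof of Proposition~\ref{exact:prop} has no second row and no counterpart of~\cite[Lem.~4.1]{HN25}. There are two reasons. In~\eqref{shift:eq}, the error of each inner product joins the error of the preceding solve in a single perturbation of $B$. And the use of $\tilde\theta$ in place of $\hat\theta$ makes the cancellation in~\eqref{cancel:eq} exact, which leaves the roundings in $\hat\beta$ and $\hat\theta$ to be counted in $D_3$.

The other ingredients are not new. The closest precedent for~\eqref{cancel:eq} is the residual identity in~\cite[\S3]{HN25}, which is derived under the idealization that only the solves and the final subtraction commit errors. Our argument shows that an identity of the same shape holds without that idealization. Recording roundings in diagonal matrices is standard. It is done for SM in~\cite[eq.~(2.7)]{HN26}, where the last step is solved for $\hat\theta\hat z$ instead of $\hat y$.

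\end{document}
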